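# Active Learning Is Exponentially Better for Graphical Model Selection from Size-Constrained Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning a Gaussian graphical model usually presume that all $p$ variables can be recorded together, yet many experiments can record only $k$ of them at a time. We determine what this restriction costs and how much of the cost feedback removes. We assume only that the graph has maximum degree $d$ and that every edge has partial correlation at least $\kappa$ in magnitude. There is no faithfulness, incoherence or eigenvalue condition. Recovery from a bounded number of measurements is possible exactly when $k\ge d+1$. For fixed $d$ and $\kappa$, the optimal number of measurements is then $\Theta((p/k)^{d+1}\log p)$ for passive algorithms and $\Theta((p/k)^{2}\log p)$ for active ones, and the active bound is polynomial in $d$. It comes from a general framework that estimates every small principal submatrix of an arbitrary covariance matrix to small relative error. We also bound the complexity attainable in $L$ stages, with matching exponents for small $k$ when $L$ divides $d-1$. Finally, we show under Gap-ETH that running time $p^{o(d)}$ is impossible when $k=O(d)$.

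## 1 Introduction

A graphical model describes the dependence among many random variables by a sparse graph, and recovering that graph from data is a basic problem of high dimensional statistics. For Gaussian models, $O(d\kappa^{-2}\log p)$ samples of the full vector suffice, where $d$ is the maximum degree and $\kappa$ is the weakest partial correlation on an edge [4]. This holds however ill conditioned the covariance matrix is. That generality matters, because strong interactions and nearly deterministic relations make a covariance matrix ill conditioned.

Full samples are often unavailable. An assay can tag only so many proteins, and a microscope can image only so many neurons. Dasarathy, Singh, Balcan and Park [1] therefore proposed *active marginalization*, in which past observations determine which variables are measured next. Their algorithms save at most a factor of $d$ over the corresponding passive bounds, and they begin by measuring all $p$ variables together. Scarlett and Cevher [2] later proved active lower bounds for bounded degree graphs that match the known passive ones. This suggested that feedback has little minimax value.

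We show that the conclusion reverses once there is a cap $k$ on the size of a measurement. Passive algorithms then need of order $(p/k)^{d+1}\log p$ measurements, while active algorithms need of order $(p/k)^2\log p$, up to a factor polynomial in $d$. Even when half of the variables can be measured at once, the ratio is exponential in $d$.

The active bound comes from a general framework, Algorithm 1. It keeps a weight on every small set of variables, measures sets drawn according to the weights, and infers the marginal distributions of other sets by linear algebra. Sets whose inferred marginals cannot be certified have their weights doubled. We instantiate the framework twice. BSM (Boosted Single Marginals) works with measurements of the smallest possible size. BPM (Boosted Packed Marginals) packs many sets into one measurement and attains the optimal dependence on $k$.

### 1.1 Related Work

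Active selection of undirected graphs without a size cap is studied in [1, 2, 7]. The cap was introduced by Dasarathy [3], who proposed schemes based on pairs and on combinatorial designs, with an interactive refinement. Covering every pair allows one to estimate the covariance matrix entry by entry, as is done with missing data [8, 9]. Theorem 5 shows that passive schemes of this kind must pay for ill conditioning. We know of no earlier guarantee, active or passive, that is free of conditioning and improves on the exponent $d+1$. Graph quilting [10] treats pairs that are never observed together, and the query model of [11] gives direct access to covariance entries.

With full samples, our model class is the one studied in [4, 5]. Efficient algorithms for ill conditioned subclasses appear in [6]. Our final decoding step, Lemma 1, is a variant of the DICE and SLICE tests of [4]. The new task is to supply those tests with accurate marginals without measuring each one.

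Several ingredients come from elsewhere. Doubling the weights of unresolved constraints is Clarkson's method [13]. Querying a random sample to infer most of the remaining answers is the idea behind inference dimension [14]. Our leave-one-out leverage argument is related to [15], and whitened small subsets serve as features in [16]. Foster, Kale and Karloff [12] study sparse regression from few coordinates per example, with bounded data and additive error. Their hardness proof, like ours, starts from exact set covers.

## 2 Problem Statement

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$ and $K=\Sigma^{-1}$. The graph $G=([p],E)$ has an edge $\{i,j\}$ exactly when $K_{ij}\ne0$, and $N(i)$ is the neighborhood of $i$. The class $\mathcal G(p,d,\kappa)$ consists of all models with maximum degree at most $d$ such that

$$\frac{|K_{ij}|}{\sqrt{K_{ii}K_{jj}}}\ge\kappa\qquad\text{for all }\{i,j\}\in E.$$

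The parameters are known to the algorithm. Throughout, $d\ge1$, $0<\kappa\le 1/2$, $0<\delta\le1/4$, $p\ge\max\{16,2d+2\}$ and $k\le p$. The letter $C$ denotes absolute constants.

A *measurement* of a set $S\subseteq[p]$ with $|S|\le k$ returns an independent draw of $X_S$. An algorithm works in *stages*. The sets measured in a stage may depend on internal randomness and on the data of earlier stages. A *passive* algorithm has one stage.

**Definition 1 (Measurement complexity).** $M_L(k)$ is the least $M$ such that some algorithm, using at most $L$ stages and at most $M$ measurements on every run, returns $E$ with probability at least $1-\delta$ for every model in $\mathcal G(p,d,\kappa)$. We write $M_\infty(k)$ when the number of stages is unrestricted.

We write $A_T$ for the principal submatrix of $A$ on $T$, and $\mathcal T_s$ for the family of $s$-subsets of $[p]$. For positive definite matrices,

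$$A\approx_\epsilon A'\quad\text{means}\quad e^{-\epsilon}A'\preceq A\preceq e^{\epsilon}A'.$$

This relation is symmetric, and the errors add when it is composed.

### 2.1 Active versus passive

Our main result is the following.

**Theorem 1.** *If $k\le d$, then $M_\infty(k)=\infty$. If $k\ge d+1$, then*

$$\frac1{8\kappa^2}\Big(\frac pk\Big)^2\log\frac p{4\delta}\ \le\ M_\infty(k)\ \le\ \frac{Cd^5}{\kappa^{\alpha}}\Big(\frac pk\Big)^2\log\frac p\delta,$$

*where $\alpha=2$ for $k\ge2d+1$ and $\alpha=4$ otherwise, and*

$$\frac1{8\kappa^2}\Big(\frac pk\Big)^{d+1}\log p\ \le\ M_1(k)\ \le\ \frac{C^d}{\kappa^4}\Big(\frac pk\Big)^{d+1}\log\frac p\delta .$$

To see where the gap comes from, let $X_2,\dots,X_p,Z$ be independent standard normals and set

$$X_1=\gamma(X_2+\dots+X_d)+X_j+Z,$$

where $j>d$ is unknown and $\gamma$ is large. Every edge has partial correlation at least $1/2$ in magnitude. However, the contribution of $X_j$ is drowned out unless $X_1,\dots,X_d$ are all measured together with it. A passive algorithm does not know which variables play these roles, so it must cover most $(d+1)$-sets. An active algorithm can find $1,\dots,d$ first.

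In a general model, near dependencies overlap and are nested at arbitrarily many scales. The upper bound must handle all of them at a cost that does not depend on the number of scales.

## 3 A General Framework for Active Marginal Estimation

Fix $2\le s\le k$ and $0<\epsilon\le1$. In Sections 3–5, $\Sigma$ is an arbitrary positive definite matrix, with no sparsity assumed. The goal is to estimate every $\Sigma_T$, $T\in\mathcal T_s$, in the relative sense above. This suffices for model selection.

**Lemma 1.** *Suppose the model lies in $\mathcal G(p,d,\kappa)$, and we are given $\widehat\Sigma_T\approx_\epsilon\Sigma_T$ for all $T\in\mathcal T_s$. Then $E$ can be computed exactly if $(s,\epsilon)=(2d+1,\kappa/5)$ or $(s,\epsilon)=(d+1,\kappa^2/5)$.*

A *linear design* is a list of sets $S_1,\dots,S_g$ of size at most $k$, together with a linear map $\Lambda_T$ for some of the sets $T\in\mathcal T_s$. We call these sets *served*. The maps must satisfy

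$$\Lambda_T(A_{S_1},\dots,A_{S_g})=A_T\qquad\text{for every symmetric }A\in\mathbb R^{p\times p}.$$

A *pass* measures each $S_j$ once, obtaining $x_j$. For each served $T$ it yields the symmetric matrix $Y_T=\Lambda_T(x_1x_1^\top,\dots,x_gx_g^\top)$, which has mean $\Sigma_T$. Its relative variance, for the given design, is

$$v(T)=\mathbb E\big\|\Sigma_T^{-1/2}(Y_T-\Sigma_T)\Sigma_T^{-1/2}\big\|_F^2 .$$

We set $v(T)=\infty$ if $T$ is not served.

The framework uses two subroutines. The first, **designSelect**, takes a distribution $\mu$ on $\mathcal T_s$, makes some pilot measurements and returns a linear design. We require the following for some constant $B\ge1$.

**(C)** For every $\mu$, designSelect makes at most $h$ pilot measurements and returns a design with at most $g$ sets. All of these sets are chosen before the pilot data are seen. If $T\sim\mu$ is independent of the design, then $\mathbb P[v(T)>B]\le0.08$.

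The second subroutine is needed because $v(T)$ is unknown.

> **designVerify.** Let $n=\lceil4800Bs^2/\epsilon^2\rceil$ and $n'=32000$. Run $n+2n'$ passes. For each served $T$:
>
> 1. Let $\bar Y$ be the average of $Y_T$ over the first $n$ passes. Pair the remaining values as $(Y_l,Y_l')$, $1\le l\le n'$.
> 2. If $\bar Y\succ0$, compute $Q=\frac1{2n'}\sum_l\|\bar Y^{-1/2}(Y_l-Y_l')\bar Y^{-1/2}\|_F^2$.
> 3. *Report* $\bar Y$ for $T$ if $\bar Y\succ0$ and $Q\le6B$.

> **Algorithm 1: Active Marginal Estimation**
>
> 1. Set $w(T)=1$ for all $T\in\mathcal T_s$, and $R=\lceil13\log(2\binom ps/\delta)\rceil$.
> 2. Repeat $R$ times: call designSelect with $\mu\propto w$, run designVerify on the resulting design, store the reports, and double $w(T)$ for every $T$ that received no report.
> 3. For each $T$, return a stored report $\widehat\Sigma_T$ such that more than $R/2$ iterations gave a report $Z\approx_{2\epsilon}\widehat\Sigma_T$. If there is none, return the identity.

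**Theorem 2.** *Suppose (C) holds. With probability at least $1-\delta$, Algorithm 1 returns $\widehat\Sigma_T\approx_{3\epsilon}\Sigma_T$ for all $T\in\mathcal T_s$. It uses $R$ stages and at most $R(h+CBs^2g/\epsilon^2)$ measurements.*

The proof is in Appendix A. Each iteration is allowed to fail with constant probability, and the same $R$ iterations both reach every set and correct the errors. This is why only one factor of $\log p$ appears.

## 4 The BSM Algorithm

Both instantiations rest on one construction. Draw $T_1,\dots,T_m$ independently from $\mu$. Let $\widetilde\Sigma_a$ be the empirical second moment matrix of $n_0\ge4s$ independent draws of $X_{T_a}$. We use one of two spaces $\mathcal H$, each with linear maps $U_a$ into it.

- **Matrix case.** $\mathcal H$ is the space of symmetric $p\times p$ matrices, and $U_aZ=\widetilde\Sigma_a^{-1/2}Z\widetilde\Sigma_a^{-1/2}$ for symmetric $s\times s$ matrices $Z$.
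- **Vector case.** $\mathcal H=\mathbb R^p$, and $U_az=\widetilde\Sigma_a^{-1/2}z$ for $z\in\mathbb R^s$.

The outputs are placed on the coordinates $T_a$ and padded with zeros. The domains carry the Frobenius or Euclidean norm.

Let $\mathcal H_T$ be the subspace of elements supported on $T$, and let $U=[U_1,\dots,U_m]$. A set $T$ is served if $\mathcal H_T\subseteq\operatorname{range}U$. For $u\in\operatorname{range}U$, let $(z_1,\dots,z_m)$ be the minimum norm solution of $\sum_aU_az_a=u$, and put $u^{(a)}=U_az_a$. Then

$$u=\sum_{a=1}^m u^{(a)},\qquad u^{(a)}\in\mathcal H_{T_a}.\tag{1}$$

The pieces are linear in $u$ and can be computed without knowing $\Sigma$. BSM uses the matrix case and measures one sampled set at a time.

> **Algorithm 2: designSelect for BSM**
>
> 1. Let $m=50p^2$ and $n_0=4s$. Draw $T_1,\dots,T_m\sim\mu$, and measure each $n_0$ times to form $\widetilde\Sigma_a$.
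> 2. Return the design with sets $T_1,\dots,T_m$, in which $Y_T$ is defined by $\operatorname{tr}(AY_T)=\sum_a x_a^\top A^{(a)}x_a$ for all $A\in\mathcal H_T$.

**Theorem 3.** *Let $k\ge s$. Algorithm 2 satisfies (C) with an absolute constant $B$. Hence, for every $\Sigma\succ0$, BSM attains the guarantee of Theorem 2 with at most*

$$C\,s^2p^2\epsilon^{-2}\log\Big(2\tbinom ps/\delta\Big)$$

*measurements, each of size $s$.*

The danger in (1) is cancellation: a quantity of tiny variance might be written as a sum of pieces of huge variance. Appendix B rules this out for most $T\sim\mu$. A fresh set is exchangeable with the sampled ones, so its expected leverage is at most $\dim\mathcal H/(m+1)$. This bound involves only a dimension, which is why the condition number never enters.

## 5 The BPM Algorithm

When $k$ is large, we would like one measurement to do the work of about $(k/s)^2$ small ones. BPM uses the vector case, in which $O(p)$ sampled sets suffice, and estimates the covariance between every two of them.

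Let $k\ge2s$, and set

$$b=\lfloor k/(2s)\rfloor,\qquad q=\lceil50p/b\rceil,\qquad m=qb-1.$$

A *random grouping* is obtained by partitioning $\{0,1,\dots,m\}$ uniformly at random into $q$ groups of size $b$, and then deleting $0$. For a group $I$, put $S_I=\bigcup_{a\in I}T_a$ and $u^{(I)}=\sum_{a\in I}u^{(a)}$. Note that $|S_I|\le k/2$.

> **Algorithm 3: designSelect for BPM**
>
> 1. Draw $T_1,\dots,T_m\sim\mu$ and two independent random groupings.
> 2. For each group $I$ of the first grouping, measure $S_I$ a total of $n_0=4s$ times. Use these draws to form $\widetilde\Sigma_a$ for all $a\in I$.
> 3. Return the design with one set $S_I\cup S_{I'}$ for each of the $q^2$ ordered pairs of groups in the second grouping. Define $Y_T$ by
> $$u^\top Y_Tu=\sum_{I,I'}\big(x_{II'}^\top u^{(I)}\big)\big(x_{II'}^\top u^{(I')}\big)\qquad\text{for all }u\in\mathcal H_T.$$

**Theorem 4.** *Let $k\ge2s$. Algorithm 3 satisfies (C) with an absolute constant $B$. Hence, for every $\Sigma\succ0$, BPM attains the guarantee of Theorem 2 with at most*

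$$C\,s^4(p/k)^2\epsilon^{-2}\log\Big(2\tbinom ps/\delta\Big)$$

*measurements, each of size at most $k$.*

The pieces within a group may be strongly correlated, and whitening a whole group would take of order $k$ samples. The random grouping makes this unnecessary. Since the pieces sum to $u$, their cross terms contribute little on average. The details are in Appendix B.

## 6 Lower Bounds

We first give the lower bounds behind Theorem 1. Part (a) is stated for the total number of scalar samples, the cost used in [1]. Part (b) shows that the benefit of feedback grows in proportion to the condition number, so it is not confined to nearly singular models.

**Theorem 5.** *Consider algorithms whose error probability is at most $\delta$ on the stated class.*

*(a) Any algorithm for $\mathcal G(p,d,\kappa)$ needs a budget of at least $\frac{p^2}{8k\kappa^2}\log\frac p{4\delta}$ scalar samples.*

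*(b) Let $\chi\ge4(d+1)$, and restrict $\mathcal G(p,d,\kappa)$ to models whose correlation matrix has condition number at most $\chi$. Any passive algorithm needs*

$$M\ge\frac{\log p}{8\kappa^2}\left[\Big(\frac kp\Big)^{d+1}+\frac{4(d+1)}\chi\Big(\frac kp\Big)^2\right]^{-1}$$

*measurements.*

*(c) If $k\le d$, no finite number of measurements suffices for $\mathcal G(p,d,\kappa)$.*

For constant $\delta$, Algorithm 1 uses $O(d\log p)$ stages. The next theorem describes what fewer stages can achieve.

**Theorem 6.** *Let $\delta=1/4$, $k\ge d+1$ and $L\ge1$. Then*

$$\frac1{32(d+1)}\Big(\frac p{2k}\Big)^{2+\lfloor(d-1)/L\rfloor}\ \le\ M_L(k)\ \le\ \frac{CLd^3}{\kappa^4}\,p^{\,2+(d-1)/L}\log p .$$

For fixed $d,L,\kappa$ and $k=p^{o(1)}$, the two exponents of $p$ differ by less than one. They agree whenever $L$ divides $d-1$.

Like the exhaustive algorithms in [1, 4], ours enumerate small subsets. They use $p^{O(d)}$ arithmetic operations when $\kappa$ and $\delta$ are constant. For small measurements, this exponent is unlikely to be avoidable.

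**Theorem 7.** *Assume randomized Gap-ETH. Fix any constant $c_1$ and any function $f$. No randomized algorithm with measurements of size at most $c_1d$ and running time $f(d)p^{o(d)}$ recovers the graph with probability $3/4$ on $\mathcal G(p,d,1/3)$. This holds even if the eigenvalues of $\Sigma$ are promised to lie in $[2^{-p},2^p]$.*

In Theorem 7 the algorithm reads the binary expansions of its observations. The eigenvalue promise ensures that the obstacle is not numerical precision. The three theorems are proved in Appendices D–F.

## 7 Discussion

Under a cap on measurement size, feedback lowers the exponent of $p/k$ in the minimax complexity from $d+1$ to $2$. The active rate is the cost of observing every pair of variables often enough to test it. Up to a polynomial in $d$, arbitrary ill conditioning adds nothing to that cost. Since Theorems 3 and 4 require no sparsity, they can also supply other procedures that use low order partial correlations.

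Some gaps remain. We have not optimized the constants or the factor $d^5$. For $d+1\le k\le2d$, the active bounds differ in their dependence on $\kappa$, and the passive bounds differ in this way for all $k\ge d+1$. The stage trade-off is not determined for large $k$. It would also be useful to know how large $k$ must be for polynomial running time to become possible.

## Appendix A: Proof of Theorem 2

The standard facts (F1)–(F4) used below are collected in Appendix G.

**Lemma 2.** *Fix a design and a set $T$. With probability at least $0.98$, both of the following hold for designVerify:*

*(i) any report for $T$ satisfies $\bar Y\approx_\epsilon\Sigma_T$;*

*(ii) if $v(T)\le B$, there is a report for $T$.*

*Proof.* We may assume that $T$ is served. Let $\mathcal C$ be the covariance operator of $Y_T$ on the space of symmetric matrices. For $P\succ0$, let $\Psi_P(Z)=P^{-1/2}ZP^{-1/2}$ and

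$$V(P)=\mathbb E\|\Psi_P(Y_T-\Sigma_T)\|_F^2=\|\Psi_P\,\mathcal C^{1/2}\|_{\rm HS}^2 .$$

Thus $V(\Sigma_T)=v(T)$.

The error $\Delta=\bar Y-\Sigma_T$ lies almost surely in the range of $\mathcal C$. Write $\Delta=\mathcal C^{1/2}\omega$ with $\omega$ in that range. Then $\mathbb E\|\omega\|_F^2=\operatorname{rank}(\mathcal C)/n\le s^2/n$. With probability at least $0.99$ we have $\|\omega\|_F^2\le100s^2/n$, and hence

$$\|\Psi_P(\Delta)\|_F^2\le\frac{\epsilon^2}{48B}\,V(P)\qquad\text{simultaneously for all }P\succ0.\tag{2}$$

Now condition on a value $\bar Y\succ0$. The statistic $Q$ is an average of $n'$ independent terms with mean $V(\bar Y)$. Each term is a sum of squares of quadratic polynomials in Gaussian variables. By (F3) and Cauchy–Schwarz, its second moment is at most $81V(\bar Y)^2$. Chebyshev's inequality shows that, except with probability $320/n'=0.01$,

$$\tfrac12V(\bar Y)\le Q\le\tfrac32V(\bar Y).\tag{3}$$

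Assume that (2) holds, and that (3) holds if $\bar Y\succ0$. If there is a report, then $V(\bar Y)\le12B$. Taking $P=\bar Y$ in (2) gives $(1-\epsilon/2)\bar Y\preceq\Sigma_T\preceq(1+\epsilon/2)\bar Y$, which proves (i).

If $v(T)\le B$, taking $P=\Sigma_T$ in (2) gives $\bar Y\succeq\Sigma_T/2$. Hence $V(\bar Y)\le4v(T)$, and (3) gives $Q\le6B$. This proves (ii). ∎

*Proof of Theorem 2.* Let $a_T$ count the iterations with no report for $T$, and let $b_T$ count those with a report that violates (i).

By (C) and Lemma 2, given the past, a set drawn from $\mu$ receives no report with probability at most $0.1$. Each iteration therefore multiplies the expected total weight by at most $1.1$. The final weight of $T$ is $2^{a_T}$, so

$$\mathbb E\sum_T2^{a_T}\le\tbinom ps\,1.1^R.$$

Applying Lemma 2 conditionally in each iteration gives the same bound for $\mathbb E\sum_T2^{b_T}$. By Markov's inequality, the probability that some $a_T$ or $b_T$ reaches $R/4$ is at most

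$$2\tbinom ps\big(1.1\cdot2^{-1/4}\big)^R\le2\tbinom ps e^{-R/13}\le\delta.$$

Outside this event, every $T$ has more than $R/2$ reports that are $\approx_\epsilon\Sigma_T$. Any of them qualifies in Step 3. Conversely, every report that qualifies is within $2\epsilon$ of one of them, and so is within $3\epsilon$ of $\Sigma_T$.

Each iteration makes at most $h+(n+2n')g$ measurements. By (C), their sets are fixed at the start of the iteration, so they form one stage. ∎

## Appendix B: Proofs of Theorems 3 and 4

For the analysis only, give $\mathcal H$ the Euclidean structure defined by $\|A\|_\Sigma^2=\operatorname{tr}(A\Sigma A\Sigma)$ in the matrix case and by $\|u\|_\Sigma^2=u^\top\Sigma u$ in the vector case. For a served set $T$, let

$$\Phi(T)=\sum_e\sum_{a=1}^m\|e^{(a)}\|_\Sigma^2,$$

where $e$ runs over an orthonormal basis of $\mathcal H_T$. The value does not depend on the basis. Put $\Phi(T)=\infty$ if $T$ is not served.

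**Lemma 3.** *Suppose the pairs $(T_a,\widetilde\Sigma_a)$, $0\le a\le m$, are exchangeable. Suppose also that, given $T_a$, the matrix $\widetilde\Sigma_a$ is distributed as the empirical second moment matrix of $n_0\ge4s$ independent draws of $X_{T_a}$. Define $\Phi$ from the pairs $1,\dots,m$. There is an absolute constant $B_0$ such that, in both cases,*

$$\mathbb P[\Phi(T_0)>B_0]\le\frac{2\dim\mathcal H}{m+1}+2e^{-n_0}.$$

*Proof.* **Leverage.** Let $\bar U=[U_0,U_1,\dots,U_m]$. Let $\Pi=(\Pi_{aa'})$ be the orthogonal projector onto $(\ker\bar U)^\perp$, written in blocks. Its trace is at most $\dim\mathcal H$, so exchangeability gives $\mathbb E\operatorname{tr}\Pi_{00}\le\dim\mathcal H/(m+1)$. Thus $\operatorname{tr}\Pi_{00}\le1/2$ except with probability $2\dim\mathcal H/(m+1)$. Assume this event.

The identity $\bar U\Pi=\bar U$ gives

$$U_0=\sum_{a\ge1}U_aF_a,\qquad F_a=\Pi_{a0}(I-\Pi_{00})^{-1}.$$

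Since $U_0$ is a bijection onto $\mathcal H_{T_0}$, the set $T_0$ is served.

If $y\in\ker U$, then $(0,y)\in\ker\bar U$, so $\sum_{a\ge1}y_a^\top\Pi_{a0}=0$. Hence $(F_az)_{a\ge1}$ is orthogonal to $\ker U$ for every $z$, and it is the minimum norm representation of $U_0z$. It follows that $e^{(a)}=U_aF_aU_0^{-1}e$ for $e\in\mathcal H_{T_0}$. Since $\|(I-\Pi_{00})^{-1}\|\le2$,

$$\Phi(T_0)\le4\|U_0^{-1}\|^2\sum_{a\ge1}\|U_a\|^2\,\|\Pi_{a0}\|_F^2.\tag{4}$$

Here operator norms use $\|\cdot\|_\Sigma$ on $\mathcal H$. Because $\Pi$ is an orthogonal projector, we always have $\sum_a\|\Pi_{a0}\|_F^2=\operatorname{tr}\Pi_{00}\le s^2$.

**Pilot errors.** Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma_{T_0}^{-1/2}\widetilde\Sigma_0\Sigma_{T_0}^{-1/2}$. The squared singular values of $U_0$ lie in $[\lambda_+^{-1},\lambda_-^{-1}]$ in the vector case, and in $[\lambda_+^{-2},\lambda_-^{-2}]$ in the matrix case. By (F1), $\lambda_+\le9$ except with probability $e^{-n_0}$. On that event $\|U_0^{-1}\|^2\le81$.

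Put $\nu=n_0-s+1\ge3n_0/4$. By (F2), $\mathbb P[\lambda_-^{-2}\ge x]\le(256/x)^{\nu/4}$. Since $n_0\ge8$, we have $\nu/4-1\ge n_0/16\ge1/2$. For $c_0\ge256$, let $\xi_a=(\|U_a\|^2-c_0)_+$. Integrating the tail bound gives

$$\mathbb E\xi_0\le\mathbb E(\lambda_-^{-2}-c_0)_+\le512\,(256/c_0)^{n_0/16}.$$

Fix an absolute constant $c_0$ so large that this is at most $e^{-n_0}/n_0^2$ for all $n_0\ge8$.

Let $\Xi=\sum_{a\ge1}\xi_a\|\Pi_{a0}\|_F^2$. Exchanging the indices $0$ and $a$ in each term gives

$$\mathbb E\,\Xi=\mathbb E\Big[\xi_0\sum_{a\ge1}\|\Pi_{0a}\|_F^2\Big]\le s^2\,\mathbb E\xi_0\le e^{-n_0}.$$

Thus $\Xi\le1$ except with probability $e^{-n_0}$. On the three good events, (4) gives $\Phi(T_0)\le324(c_0/2+1)=:B_0$. ∎

*Proof of Theorem 3.* By (1), Algorithm 2 returns a linear design. Let $Z$ run over a Frobenius orthonormal basis of the symmetric $s\times s$ matrices. Then $A=\Sigma_T^{-1/2}Z\Sigma_T^{-1/2}$ runs over an orthonormal basis of $\mathcal H_T$. The measurements in a pass are independent, and $\operatorname{Var}(X^\top AX)=2\|A\|_\Sigma^2$. Therefore

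$$v(T)=\sum_A\operatorname{Var}\big(\operatorname{tr}(AY_T)\big)=2\Phi(T).$$

For the analysis, give the independent test set $T_0\sim\mu$ a pilot sample of its own. Lemma 3 then yields, for any $m$ and any $n_0\ge4s$,

$$\mathbb P[v(T_0)>2B_0]\le\frac{2p^2}{m+1}+2e^{-n_0}.\tag{5}$$

For the parameters of Algorithm 2, this is below $0.08$. So (C) holds with $B=2B_0$, $g=m$ and $h=4sm$, and Theorem 2 gives the count. ∎

*Proof of Theorem 4.* By (1), $\sum_{I,I'}u^{(I)\top}Au^{(I')}=u^\top Au$ for every symmetric $A$. So Algorithm 3 returns a linear design.

Pilot matrices within a group are dependent, but they are exchangeable. To see this, regard each group of the first partition as receiving $n_0$ independent draws of the full vector $X$. Let $T_0\sim\mu$ be independent of everything else, and form $\widetilde\Sigma_0$ from the draws of the group that contained $0$. This construction is symmetric in $0,\dots,m$. Since $m+1\ge50p$, Lemma 3 gives

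$$\mathbb P[\Phi(T_0)>B_0]\le0.04+2e^{-8}.$$

Condition on the sets $T_0,\dots,T_m$ and the pilots, and suppose $\Phi(T_0)\le B_0$. Let $e_1,\dots,e_s$ be the padded columns of $\Sigma_{T_0}^{-1/2}$. For the second grouping, set

$$\Gamma=\sum_I\sum_{j=1}^s\|e_j^{(I)}\|_\Sigma^2.$$

Two distinct indices share a group with probability $\theta=(b-1)/m\le1/q$. By (1),

$$\mathbb E\sum_I\|e_j^{(I)}\|_\Sigma^2=(1-\theta)\sum_a\|e_j^{(a)}\|_\Sigma^2+\theta\|e_j\|_\Sigma^2 .$$

Since $q\ge s$, summing over $j$ gives $\mathbb E\Gamma\le B_0+1$. So $\Gamma\le100(B_0+1)$ with probability at least $0.99$.

Now fix the grouping as well, and let $y_I(x)=(x^\top e_j^{(I)})_{j\le s}$. The matrix $\Sigma_{T_0}^{-1/2}Y_{T_0}\Sigma_{T_0}^{-1/2}$ is the symmetric part of $\sum_{I,I'}y_I(x_{II'})y_{I'}(x_{II'})^\top$. The summands are independent. Cauchy–Schwarz and (F3) give

$$v(T_0)\le\sum_{I,I'}\mathbb E\big[\|y_I(X)\|^2\|y_{I'}(X)\|^2\big]\le3\Big(\sum_I\mathbb E\|y_I(X)\|^2\Big)^2=3\Gamma^2.$$

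Thus (C) holds with $B=3\cdot10^4(B_0+1)^2$, $g=q^2$ and $h=4sq$. Finally, $b\ge k/(4s)$ gives $q\le204sp/k$, and Theorem 2 gives the count. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix $i$, and write $\sigma^2(A)=\operatorname{Var}(X_i\mid X_A)$ for $A\not\ni i$. If $A\supseteq N(i)$, then $\sigma^2(A)=1/K_{ii}$. If $A$ misses a neighbor $j$, then

$$\sigma^2(A)\ge\sigma^2([p]\setminus\{i,j\})=\frac{K_{jj}}{K_{ii}K_{jj}-K_{ij}^2}\ge\frac1{(1-\kappa^2)K_{ii}}.\tag{6}$$

In each case we give a test that a set $A\not\ni i$ with $|A|\le d$ passes exactly when $A\supseteq N(i)$. The smallest passing set is then $N(i)$.

*Case $s=d+1$.* Compute $\widehat\sigma^2(A)$ from any $\widehat\Sigma_T$ with $T\supseteq A\cup\{i\}$. A conditional variance is a minimum of the quadratic form over an affine space, so the estimate is correct to a factor $e^{\pm\epsilon}$. Let $\widehat\sigma^2_{\min}$ be the least of these estimates. Supersets of $N(i)$ have $\widehat\sigma^2(A)\le e^{2\kappa^2/5}\widehat\sigma^2_{\min}$. By (6), all other sets have $\widehat\sigma^2(A)\ge e^{3\kappa^2/5}\widehat\sigma^2_{\min}$. The threshold $e^{\kappa^2/2}\widehat\sigma^2_{\min}$ separates them.

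*Case $s=2d+1$.* For $T\in\mathcal T_s$ containing $A\cup\{i\}$, let

$$r=\sqrt{1-\sigma^2(T\setminus\{i\})/\sigma^2(A)},$$

and let $\widehat r$ be the same quantity computed from $\widehat\Sigma_T$. If $A\supseteq N(i)$, then $r=0$ for every $T$. Otherwise, (6) gives $r\ge\kappa$ for any $T\supseteq A\cup N(i)\cup\{i\}$, and such a $T$ exists. We claim that

$$\widehat r\le e^\epsilon(r+e^\epsilon-1),\tag{7}$$

and by symmetry the same holds with $r$ and $\widehat r$ exchanged.

Let $u$ and $\widehat u$ minimize the norms induced by $\Sigma_T$ and $\widehat\Sigma_T$, respectively, among vectors supported on $A\cup\{i\}$ with $i$th coordinate $1$. Then $r$ is the largest cosine, in the $\Sigma_T$ inner product, between $u$ and a vector supported on $T\setminus\{i\}$. The analogous statement holds for $\widehat r$.

If $\widehat r>0$, its maximizer $z$ is $\widehat\Sigma_T$-orthogonal to all vectors supported on $A$, and these include $\widehat u-u$. Hence

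$$\widehat r\,\|\widehat u\|_{\widehat\Sigma}\|z\|_{\widehat\Sigma}=u^\top\widehat\Sigma_Tz\le(r+e^\epsilon-1)\|u\|_\Sigma\|z\|_\Sigma .$$

Now $\|u\|_\Sigma\le\|\widehat u\|_\Sigma\le e^{\epsilon/2}\|\widehat u\|_{\widehat\Sigma}$ and $\|z\|_\Sigma\le e^{\epsilon/2}\|z\|_{\widehat\Sigma}$, which proves (7).

With $\epsilon=\kappa/5$, it follows that $r=0$ implies $\widehat r<\kappa/2$, and $r\ge\kappa$ implies $\widehat r>\kappa/2$. So we let $A$ pass if $\widehat r\le\kappa/2$ for every $T$. ∎

*Proof of Theorem 1.* The lower bounds follow from Theorem 5. In part (a), $M$ measurements give at most $kM$ scalars. In part (b), let $\chi\to\infty$.

For the active upper bound, take $(s,\epsilon)=(2d+1,\kappa/15)$ if $k\ge2d+1$, and $(s,\epsilon)=(d+1,\kappa^2/15)$ otherwise. Use BPM if $k\ge2s$. Otherwise use BSM, noting that $s^2p^2\le4s^4(p/k)^2$ in that case. Then apply Lemma 1.

For the passive upper bound, let $s=d+1$. Partition $[p]$ into $q$ parts of size at most $\lfloor k/s\rfloor$, with $s\le q\le4sp/k$. Every $T\in\mathcal T_s$ lies in a union of $s$ parts, and there are at most $(4ep/k)^s$ such unions. Measure each union $Cs\kappa^{-4}\log(p/\delta)$ times. Fact (F1), a union bound over $T$, and Lemma 1 finish the proof. ∎

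## Appendix D: Proof of Theorem 5

*Part (a).* For a matching $F$, consider the model with unit variances, correlation $\kappa$ on the pairs of $F$, and zero correlation elsewhere. It lies in $\mathcal G(p,d,\kappa)$ and has edge set $F$.

Let $F^+$ be a uniformly random matching with $\lfloor p/4\rfloor+1$ edges. Let $e$ be a uniformly random edge of $F^+$, and put $F=F^+\setminus\{e\}$. We compare two joint laws of $(F,e,\text{transcript})$. Under $\mathbb P_0$ the data come from $F$, and under $\mathbb P_1$ they come from $F^+$.

A measurement that does not contain $e$ has the same law in both models. For one that contains $e$, the divergence is

$$\frac{\kappa^2}{1-\kappa^2}+\frac12\log(1-\kappa^2)\le\kappa^2.$$

Under $\mathbb P_0$, given $F$ and the transcript, $e$ is a uniform pair among at least $p/2$ unmatched vertices. So a measured set $S$ contains it with probability at most $4|S|^2/p^2\le4k|S|/p^2$. If the budget is $n$ scalars, the chain rule gives

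$$D(\mathbb P_0\|\mathbb P_1)\le4\kappa^2kn/p^2.$$

Consider the event that the output equals $F$. Its $\mathbb P_0$-probability is at least $3/4$. Under $\mathbb P_1$, the event requires an error, and an erroneous output equals $F^+\setminus\{e\}$ for at most one $e$. Given $F^+$, the edge $e$ is independent of the output. So the $\mathbb P_1$-probability is at most $4\delta/p$. By data processing,

$$D(\mathbb P_0\|\mathbb P_1)\ge\frac34\log\frac p{4\delta}-\log2\ge\frac12\log\frac p{4\delta}.$$

Comparing the two bounds proves (a).

*A family of cliques.* Take distinct vertices $i_0,\dots,i_d$ and coefficients $a_1,\dots,a_{d-1}\ge1$ and $a_d\ge2\kappa$. Let $Z$ and $X_j$, $j\ne i_0$, be independent standard normals, and set

$$X_{i_0}=\sum_{l=1}^da_lX_{i_l}+Z.\tag{8}$$

On these vertices, $K_{i_0i_0}=1$, $K_{i_li_l}=1+a_l^2$, $K_{i_0i_l}=-a_l$ and $K_{i_li_{l'}}=a_la_{l'}$ for $l\neq l'$. So the graph is a clique on $d+1$ vertices. With $\phi(a)=a/\sqrt{1+a^2}$, its partial correlations have magnitudes $\phi(a_l)$ and $\phi(a_l)\phi(a_{l'})$. Since $\phi(1)=1/\sqrt2$ and $\phi(2\kappa)\ge\sqrt2\kappa$, the model lies in $\mathcal G(p,d,\kappa)$.

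*Part (b).* Take $a_1=\dots=a_{d-1}=\gamma$ and $a_d=2\kappa$, where $\gamma^2=\chi/(4(d+1))$. The extreme eigenvalues of the correlation matrix are $1\pm\phi(\|a\|)$. Its condition number is therefore at most $4(1+\|a\|^2)\le\chi$.

Choose $(i_0,\dots,i_d)$ uniformly at random. Define a reference model by replacing $X_{i_d}$ in (8) with an independent standard normal. The reference model does not depend on $i_d$. A measurement $S$ has the same law under both models unless $i_0,i_d\in S$. In that case, if $S$ misses $j$ of the vertices $i_1,\dots,i_{d-1}$, its divergence from the reference is

$$\frac12\log\Big(1+\frac{4\kappa^2}{1+j\gamma^2}\Big)\le\frac{2\kappa^2}{1+j\gamma^2}.\tag{9}$$

A passive algorithm chooses its sets independently of the tuple. Mutual information is at most the average divergence from any reference law that does not depend on $i_d$. Hence

$$I(i_d;\text{transcript}\mid i_0,\dots,i_{d-1})\le2\kappa^2M\big[(k/p)^{d+1}+\gamma^{-2}(k/p)^2\big].$$

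Given the other indices, the graph determines $i_d$. By Fano's inequality, the left side is at least $\frac34\log(p-d)-\log2\ge\frac14\log p$. This proves (b).

*Part (c).* If $k\le d$, every set containing $i_0$ and $i_d$ has $j\ge1$ in (9). The chain rule then bounds the same mutual information by $2\kappa^2M/\gamma^2$, also for active algorithms. Letting $\gamma\to\infty$ contradicts Fano's inequality. ∎

## Appendix E: Proof of Theorem 6

*Upper bound.* We may assume $L\le\lceil d\log p\rceil$, since using more stages changes $p^{(d-1)/L}$ by at most a constant factor. Let $s=d+1$, $\epsilon=\kappa^2/15$ and $\beta=p^{-(d-1)/L}$. Initially all sets in $\mathcal T_s$ are *unresolved*.

In each of the first $L-1$ stages, while unresolved sets remain, run Algorithm 2 with $\mu$ uniform on them, using $m=\lceil4p^2/\beta\rceil$ and $n_0=\lceil4s\log p\rceil$. By (5), the expected fraction of unresolved sets with $v(T)>2B_0$ is at most $\beta$.

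In the same stage, run designVerify independently $J=\lceil3\log(20Lp^s)\rceil$ times on this design. Resolve $T$ if one of its reports is within $2\epsilon$ of more than $J/2$ of its reports, and keep that report as its estimate.

By Hoeffding's inequality and a union bound, the following event has probability at least $0.95$: for every stage and every $T$, more than $J/2$ runs satisfy both conclusions of Lemma 2. On this event, all kept estimates are within $3\epsilon$ of the truth, and every unresolved $T$ with $v(T)\le2B_0$ becomes resolved.

Induction over the stages shows that the expectation of the number of sets left unresolved, restricted to this event, is at most $\beta^{L-1}p^s=p^2/\beta$. So with probability at least $0.85$, the event holds and at most $10p^2/\beta$ sets remain. If more remain, stop with an arbitrary output. Otherwise, use the last stage to measure each remaining set $Cs\epsilon^{-2}\log p$ times. By (F1), all of these estimates are within $\epsilon$ with probability at least $0.95$. Lemma 1 then recovers the graph. Every stage uses at most $Cs^3\epsilon^{-2}(p^2/\beta)\log p$ measurements.

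*Lower bound.* Let $j=\lfloor(d-1)/L\rfloor$. Place $c=\lfloor p/(2d+2)\rfloor\ge p/(4d+4)$ independent copies of (8) on uniformly random disjoint tuples, with $a_l=\gamma^{d+1-l}$ and $\gamma\ge1$. At least $p/2$ vertices remain isolated.

Suppose an $L$-stage algorithm succeeds with $M$ measurements, and consider the first copy $(i_0,\dots,i_d)$. By symmetry among the copies, the expected number of measurements containing $i_0$ is at most $Mk/c$. Put $n_*=4Mk/c$. With probability at least $1/2$, the algorithm succeeds and at most $n_*$ measurements contain $i_0$.

Define an *idealized* experiment as follows. In stage $t$, each $X_{i_l}$ with $l>tj$ on the right side of (8), in the first copy, is replaced by an independent standard normal. Call a measurement in stage $t$ *lucky* if it contains $i_0,i_1,\dots,i_{tj+1}$. This is well defined because $Lj+1\le d$.

Consider a measurement that is not lucky. If it omits $i_0$, its law is the same in both experiments. Otherwise, let $l\le tj+1$ be the first index such that it omits $i_l$. In both experiments,

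$$X_{i_0}=\sum_{l'<l}a_{l'}X_{i_{l'}}+a_l\zeta+\varrho,\qquad\mathbb E|\varrho|\le d\,a_l/\gamma,$$

where $\zeta$ is a standard normal independent of $\varrho$ and of the other measured coordinates. By (F4), the two laws are within $2d/\gamma$ in total variation. We can therefore couple the experiments so that they agree until the first lucky set is chosen, except with probability $2dM/\gamma$.

In the idealized experiment, condition on the other copies, on $i_0,\dots,i_{(t-1)j}$, on the internal randomness, and on the data before stage $t$. This fixes the sets of stage $t$. The next $j+1$ indices of the first copy are still uniform among at least $p/2$ vertices. So each measurement containing $i_0$ is lucky with conditional probability at most $(2k/p)^{j+1}$. The probability that one of the first $\lfloor n_*\rfloor$ such measurements is lucky is thus at most $n_*(2k/p)^{j+1}$.

The idealized transcript is also independent of $i_d$ given all other indices. So the idealized algorithm succeeds with probability at most $2/p\le1/4$. Combining these facts,

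$$\frac12\le n_*\Big(\frac{2k}p\Big)^{j+1}+\frac14+\frac{2dM}\gamma.$$

Letting $\gamma\to\infty$ gives

$$M\ge\frac c{16k}\Big(\frac p{2k}\Big)^{j+1}\ge\frac1{32(d+1)}\Big(\frac p{2k}\Big)^{j+2}.\qquad∎$$

## Appendix F: Proof of Theorem 7

We use the following result [17, Corollary 4]. Suppose we are given sets $A_1,\dots,A_n\subseteq\mathcal X$, with the promise that some $\ell$ of them partition $\mathcal X$. Under randomized Gap-ETH, for every constant $\tau$ and every function $f'$, no algorithm finds a cover by at most $\tau\ell$ sets in time $f'(\ell)\cdot(\text{input size})^{o(\ell)}$.

**The models.** Discard empty sets, and let $J$ index the unknown partition. For $a\in\{1,2\}$, define a model by the following equations, in which each $Z$ is a fresh standard normal and $A_j=\{u_{j,1},\dots,u_{j,|A_j|}\}$:

$$\begin{aligned}
\xi_{u,0}&=Z, &\xi_{u,j}&=\xi_{u,j-1}+\eta Z &&(u\in\mathcal X,\ 1\le j\le n),\\
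&&y_{j,l}&=y_{j,l-1}+\xi_{u_{j,l},\,j}+\eta Z &&(1\le j\le n,\ 1\le l\le|A_j|),\\
z_1&=\eta Z,\quad z_2=\eta Z,&x&=\sum_{j\in J}y_{j,|A_j|}+z_a+\eta Z.
\end{aligned}$$

Here $y_{j,0}$ stands for $0$. Put $d=\ell+3$. Add isolated standard normals if needed so that $p\ge\max\{16,2d+2,c_1d\}$, and set $\eta=2^{-\lfloor p/4\rfloor}$. The number $p$ is polynomial in the input size.

The precision matrix is a sum of one rank one term for each equation. Each variable occurs in at most three equations, always with coefficient $\pm1$, and two variables share at most one equation. Thus $K_{ii}\le3\eta^{-2}$, and $|K_{ii'}|=\eta^{-2}$ on every edge. All degrees are at most $\ell+3$. So both models lie in $\mathcal G(p,d,1/3)$, and their graphs differ. Also $\operatorname{tr}K\le3p\eta^{-2}\le2^p$ and $\operatorname{tr}\Sigma\le p^2\le2^p$, which gives the eigenvalue promise.

**The simulation.** Since $J$ is a partition, $x=\sum_u\xi_{u,0}+\varrho$. The remainder $\varrho$ is independent of the roots $\xi_{u,0}$ and satisfies $\mathbb E|\varrho|\le\eta\sqrt p$. We run the supposed algorithm on data in which $x$ is replaced by $\sum_u\xi_{u,0}$. This requires knowing neither $J$ nor $a$.

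Assign to each variable other than $x$ a set $A_j$ that contains every $u$ on whose root the variable depends. Such a set exists by construction. Call a measurement *covering* if the sets assigned to its variables cover $\mathcal X$. A covering measurement exhibits a cover of size at most $c_1d\le4c_1\ell$.

If a measurement is not covering, some root $\xi_{u,0}$ affects none of its coordinates except possibly $x$. By (F4), its simulated law is then within $\eta\sqrt p$ of its true law, for either value of $a$.

Let $t=f(d)p^{o(d)}$ bound the running time, and let $\pi$ be the probability that the simulated run requests a covering measurement. Coupling the simulated and true runs until such a request gives

$$\tfrac34\le\mathbb P_{\rm sim}[\text{output is the graph of model }a]+\pi+t\eta\sqrt p,\qquad a=1,2.$$

Adding the two inequalities gives $\pi\ge1/4-t\eta\sqrt p$.

If $t\eta\sqrt p\le1/8$, a constant number of simulations finds a cover of size at most $4c_1\ell$ with probability at least $0.9$. The bits that the algorithm can read can be sampled in time polynomial in $t$ and $p$, with negligible total variation error. If instead $t\eta\sqrt p>1/8$, exhaustive search over the $2^n\le2^p$ subfamilies takes time polynomial in $t$ and $p$. Running the two procedures in parallel contradicts the result of [17]. ∎

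## Appendix G: Helpful Results

Let $H$ be an $n\times s$ matrix of independent standard normals, with $n\ge s\ge2$, and let $W=H^\top H/n$.

**(F1)** [18, Theorem II.13] For $t>0$, each of the events

$$\sigma_{\max}(H)\ge\sqrt n+\sqrt s+t\qquad\text{and}\qquad\sigma_{\min}(H)\le\sqrt n-\sqrt s-t$$

has probability at most $e^{-t^2/2}$. In particular, $\mathbb P[\lambda_{\max}(W)>9]\le e^{-n}$ when $n\ge4s$. Also, for $\epsilon\le1$, we have $W\approx_\epsilon I$ with probability at least $1-\delta'$ when $n\ge C\epsilon^{-2}(s+\log(1/\delta'))$.

**(F2)** [19, proof of Lemma 4.1] With $\nu=n-s+1$ and $y>0$,

$$\mathbb P[\lambda_{\min}(W)\le y^2]\le(ny)^\nu/\nu!.$$

When $n\ge4s$, the right side is at most $(eny/\nu)^\nu\le(4y)^\nu$.

**(F3)** A polynomial $\psi$ of degree at most two in jointly Gaussian variables satisfies $\mathbb E\psi^4\le81(\mathbb E\psi^2)^2$ [20, Theorem 5.10]. A centered Gaussian vector $y$ with covariance $\Omega$ satisfies

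$$\mathbb E\|y\|^4=(\operatorname{tr}\Omega)^2+2\operatorname{tr}\Omega^2\le3(\mathbb E\|y\|^2)^2.$$

**(F4)** Let $\zeta$ be a standard normal independent of $(Y,\psi,\varrho)$, where $Y$ is a random vector and $\psi,\varrho$ are real random variables. For $\sigma>0$, the laws of $(Y,\psi+\sigma\zeta+\varrho)$ and $(Y,\psi+\sigma\zeta)$ are within $\mathbb E|\varrho|/\sigma$ in total variation. This follows by conditioning on $(Y,\psi,\varrho)$, since two normal laws with variance $\sigma^2$ whose means differ by $\varrho$ are within $|\varrho|/\sigma$.
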